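# Strategic Monitoring of Perfect Networks: Tight Hardness from Heterogeneous Security Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator randomizes the positions of several sensors to protect network components with different security levels. Milošević, Dahan, Amin, and Sandberg bound the optimum of this problem by a covering program and a packing program. We determine how far their approach can be improved on *perfect* networks, in which every set of components has equal cover and packing numbers. We measure a strategy by its loss, which is one minus the lowest expected post-security level. Let $L^*$ be the optimal loss, and let $\kappa$ be the ratio of the largest to the smallest vulnerability (one minus the security level). On perfect networks, the covering program guarantees a loss of at most $\min\{\kappa L^*,\sqrt{L^*}\}$. We prove that, for every $\kappa>1$, it is NP-hard to approximate $L^*$ on these networks within any constant factor below $\kappa$, even with two security levels. For all sufficiently large $\kappa$ and sufficiently small $\epsilon$, it is also NP-hard to distinguish $L^*\le\epsilon$ from $L^*>c\min\{\kappa\epsilon,\sqrt\epsilon\}$, where $c>0$ is an absolute constant. Thus, unless P = NP, the factor $\kappa$ is exactly optimal and the square root is optimal up to a constant factor.

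## I. Introduction

The operator of a water or power network rarely has enough sensors to watch every component at once. Moving the sensors at random gives some protection to all components, and the more vulnerable ones should presumably receive more of it. Milošević, Dahan, Amin, and Sandberg [1] model this decision as a maximin problem with heterogeneous security levels. They obtain a strategy from a generalized covering set problem and certify its quality by a nonlinear set packing problem. The two bounds are close in their experiments. This raises the question of whether a better efficient method could close the gap on every well-structured network.

Some structure is needed, because on a general network it is already NP-hard to decide whether the sensors can monitor everything. We therefore consider *perfect* networks, in which the minimum cover and the maximum packing of every set of components have the same size. With identical security levels, the two bounds of [1] coincide on these networks and can be computed in polynomial time. Any remaining difficulty is caused by heterogeneity, the feature that [1] was designed to handle.

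*Our contributions.* Let $L^*$ be one minus the optimal value in [1], and let $\kappa$ be the ratio of the largest to the smallest vulnerability. All the following results concern perfect networks, with the number of sensors part of the input.

First, we observe that the covering program of [1] guarantees a loss of at most $\min\{\kappa L^*,\sqrt{L^*}\}$ (Proposition 1). Two small examples show that either bound of [1] can be responsible for a gap of this order.

Second, we prove that it is NP-hard to approximate $L^*$ within any constant factor below $\kappa$ (Theorem 1). This holds for any two distinct rational security levels. The factor $\kappa$ is attained by cycling the sensors over a minimum set cover. Hence, unless P = NP, no polynomial-time method has a better worst-case factor than one that ignores the security levels.

Third, for large $\kappa$ and small $L^*$, we prove that the whole guarantee $\min\{\kappa L^*,\sqrt{L^*}\}$ is optimal up to an absolute constant, unless P = NP (Theorem 2). We do not determine the best constant.

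*Related work.* Dahan, Sela, and Amin [2] showed that set cover strategies are optimal for homogeneous components when the cover and packing numbers agree. The conference paper [3] introduced heterogeneous criticalities and noted that these numbers are often equal or close in practice. The factor $\kappa$ in Proposition 1 is implicit in the proof of its Theorem 2. Krause, Roper, and Golovin [4] approximate $1-L^*$ within $1-1/e$, up to a small additive error, on arbitrary networks; see [5] for algorithms under imperfect detection. Such a guarantee allows a loss near $1/e$ however small $L^*$ is.

Perfect networks correspond to the normal hypergraphs of Lovász [6]. On them, the operator's best response is a maximum-weight $r$-colorable subgraph problem in a perfect graph. That graph problem is NP-hard [8] and APX-hard [9]. These results concern a weighted sum over components, and give no dependence on $\kappa$ or $L^*$. To our knowledge, no inapproximability factor for $L^*$ on perfect networks was previously known.

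Our constructions use several known ideas. Lemma 2 is a network form of the classical fact that gluing along a clique preserves perfection [7]. Grids whose columns carry private elements appear in Mestre's lower bounds for partial cover [10]. Randomizing a satisfying assignment by permuting colors follows Feige, Halldórsson, Kortsarz, and Srinivasan [11]. The second reduction uses the biased long code of Dinur and Safra [12]. Lemma 5 is an elementary relative of the expansion results for global functions in [13], proved with the entropy argument of [14].

*Organization.* Section II states the problem and the bounds of [1]. Section III presents the results, and Section IV constructs the hard instances. Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

A *network* consists of a finite set $\mathcal U$ of components, a finite set $\mathcal X$ of locations, and monitoring sets $U_x\subseteq\mathcal U$, $x\in\mathcal X$, whose union is $\mathcal U$. We write $U_X=\bigcup_{x\in X}U_x$ and $[n]=\{1,\dots,n\}$. An *instance* also specifies a number $r\ge1$ of sensors and rational security levels $\varphi_u\in[0,1)$. All monitoring sets are listed explicitly in the input.

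The *vulnerability* of $u$ is $w_u=1-\varphi_u$, and the *heterogeneity ratio* is $\kappa=\max_u w_u/\min_u w_u$. A *positioning* is a set of at most $r$ locations, and a *strategy* $\sigma$ is a distribution over positionings. Define

$$
L(\sigma)=\max_{u\in\mathcal U}\ w_u\,\mathbb P_{X\sim\sigma}(u\notin U_X),\qquad L^*=\min_\sigma L(\sigma).
$$

The optimal lowest expected post-security level in [1] is $1-L^*$.

A *set packing* is a set $T\subseteq\mathcal U$ with $|T\cap U_x|\le1$ for all $x$. In terms of losses, [1, Theorem 1 and Proposition 1] state that

$$
L_P\le L^*\le L_C. \tag{1}
$$

The packing bound is

$$
L_P=\max\Big\{0,\ \max_T\frac{|T|-r}{\sum_{u\in T}1/w_u}\Big\},
$$

where $T$ ranges over nonempty set packings. The covering bound is

$$
L_C=\min_{C,\rho}\ \max\Big\{\max_{x\in C}\,(1-\rho_x)\max_{u\in U_x}w_u,\ \ \max_{u\notin U_C}w_u\Big\}, \tag{2}
$$

where $C\subseteq\mathcal X$, $\rho\in[0,1]^C$, $\sum_x\rho_x\le r$, and empty maxima are zero. A strategy that occupies each $x\in C$ with probability $\rho_x$ has loss at most the objective in (2).

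## III. Main Results

### A. Preliminaries

For $W\subseteq\mathcal U$, let $n^*(W)$ be the least number of locations that together monitor $W$. Let $m^*(W)$ be the largest size of a set packing contained in $W$. Always $m^*(W)\le n^*(W)$. The network is *perfect* if equality holds for every $W$.

Networks with disjoint monitoring sets, or more generally with a totally unimodular incidence matrix, are perfect. Disjoint unions of perfect networks are perfect. We will also use König's theorem: in a bipartite graph, a maximum matching and a minimum vertex cover have the same size. It shows that the network in which the nodes of a bipartite graph monitor their incident edges is perfect.

### B. Guarantee of the Covering Approach

**Proposition 1.** *On a perfect network,*

$$
L_C\le\min\{\kappa L_P,\sqrt{L_P}\}\le\min\{\kappa L^*,\sqrt{L^*}\}.
$$

*A strategy with loss at most $\min\{\kappa L_P,\sqrt{L_P}\}$ can be computed in polynomial time.*

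Each inequality in (1) can account for a gap of this order.

**Example 1 (the covering bound).** Take $n\ge\max\{2,\kappa\}$ locations with monitoring sets $\{u_0,u_i\}$, $i\in[n]$. Let $w_{u_0}=1$, $w_{u_i}=1/\kappa$, and $r=n-1$. The network is perfect. Omitting a uniformly random location and using the packing $\{u_1,\dots,u_n\}$ show that $L^*=L_P=1/(\kappa n)$. On the other hand, $L_C=1/n$. Thus $L_C=\kappa L^*$, and $L_C=\sqrt{L^*}$ when $n=\kappa$.

**Example 2 (the packing bound).** Let the locations be the $m$ rows and $n>m$ columns of a grid. Each monitors its cells, which have vulnerability $1$. Each column also monitors a private component of vulnerability $1/\kappa$. The network is perfect by König's theorem. Let $r=n-1$.

A packing has at most $n$ elements, of which at most $m$ are cells, so $L_P\le1/(\kappa(n-m))$. A positioning with $i$ rows omits at least $i+1$ columns. If $i<m$, it misses at least $(i+1)(m-i)\ge m$ cells. If $i=m$, it misses more than $m$ private components. The missed fractions $\lambda$ of cells and $\beta$ of private components therefore satisfy $n\lambda+n\beta/m\ge1$. Taking expectations gives

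$$
L^*\ge\frac1{n(1+\kappa/m)}.
$$

With $n=m^2\to\infty$, the ratio $L^*/L_P$ tends to $\kappa$. With integer $\kappa$, $m=\kappa$, and $n=2\kappa$, we get $L^*\ge\sqrt{L_P}/4$.

### C. Limits of Any Efficient Approach

The examples leave open whether other programs could replace the two in (1). The next theorems rule this out.

**Theorem 1.** *Fix rationals $0\le\varphi<\varphi'<1$, let $\kappa=(1-\varphi)/(1-\varphi')$, and fix $1<\alpha<\kappa$. There is a constant $\epsilon>0$ such that, on perfect networks with security levels in $\{\varphi,\varphi'\}$, it is NP-hard to distinguish*

$$
L^*\le\epsilon\qquad\text{from}\qquad L^*>\alpha\epsilon .
$$

For instance, the experiments in [1] use levels from $0.2$ to $0.8$. On perfect networks with this scale, the best polynomial-time approximation factor for the loss is exactly $4$, unless P = NP.

In Theorem 1, $\epsilon$ may be much smaller than $\kappa^{-2}$, so the theorem does not address the square root. A different construction does.

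**Theorem 2.** *Let $c=1/20000$. Fix $\kappa\ge1/c$ and $0<\epsilon\le c^2$. On perfect networks with two security levels and heterogeneity ratio at most $\kappa$, it is NP-hard to distinguish*

$$
L^*\le\epsilon\qquad\text{from}\qquad L^*>c\min\{\kappa\epsilon,\sqrt\epsilon\}.
$$

Take $\kappa=\epsilon^{-1/2}$, and suppose that the operator of a perfect network is promised that post-security level $1-\epsilon$ is achievable. Proposition 1 delivers level $1-\sqrt\epsilon$, while delivering level $1-c\sqrt\epsilon$ is NP-hard.

Theorem 1 limits both halves of the approach in [1]: the strategy and the certificate.

**Corollary 1.** *Fix $1<\alpha<\kappa$, and consider perfect networks with heterogeneity ratio at most $\kappa$.*

1. *Unless P = NP, no polynomial-time algorithm always outputs an explicitly listed strategy with loss at most $\alpha L^*$.*
2. *Unless NP = coNP, no system of polynomial-size, polynomial-time verifiable certificates for lower bounds on $L^*$ always certifies a bound of at least $L^*/\alpha$.*

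## IV. Construction of Hard Instances

Both reductions have the same plan. The less vulnerable components form a set packing $B$ with slightly more than $r$ elements, so the operator must omit some of them. The omitted components encode a labeling of a constraint system. Gadgets made of highly vulnerable components then ensure that the omissions save sensors only when this labeling is consistent.

### A. Layered Games

A *layered game* has a set $V$ of variables, alphabets $\Sigma$ and $\Gamma$, and $t$ partitions of $V$, called *layers*. The parts are called *blocks*, and blocks in different layers are regarded as distinct. Each pair $(v,Q)$ of a block $Q$ and a variable $v\in Q$ has a map $\pi_{v,Q}:\Sigma\to\Gamma$.

A *labeling* chooses $a_v\in\Sigma$ for each variable and $g_Q\in\Gamma$ for each block. It *satisfies* $(v,Q)$ if $\pi_{v,Q}(a_v)=g_Q$. The game is *$\delta$-sound* if every labeling satisfies at most a fraction $\delta$ of the $t|V|$ pairs.

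**Lemma 1.** *For every $\delta>0$, each of the following problems is NP-hard for some constant alphabets and constant number of layers.*

*(a) Given a layered game whose maps are onto, distinguish the case that it is $\delta$-sound from the case that some random labeling always satisfies every pair and makes each $a_v$ uniform on $\Sigma$.*

*(b) Given a layered game whose maps are bijections, distinguish the case that it is $\delta$-sound from the case that some labeling satisfies at least one third of the pairs in every layer.*

We write $\mathbb E_Q$ and $\mathbb P_Q$ when $Q$ is the block containing a uniformly random variable in a uniformly random layer. Given lists $\Lambda_v\subseteq\Sigma$, define the *agreement* of a block by

$$
q_Q=\max_{g\in\Gamma}\frac{|\{v\in Q: g\in\pi_{v,Q}(\Lambda_v)\}|}{|Q|}.
$$

If the game is $\delta$-sound and all lists have at most $\ell$ elements, then

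$$
\mathbb E_Q\,q_Q\le\ell\delta. \tag{3}
$$

Indeed, label each block by a maximizing $g$, and each variable by a random element of its list (arbitrarily if the list is empty). The expected satisfied fraction is at least $\mathbb E_Q\,q_Q/\ell$.

### B. Products of Networks

We build one network for each layer and make the same $r$ sensors serve all of them. Let $B,A_1,\dots,A_t$ be disjoint sets. Let $\mathcal N_j$ be a network on $B\cup A_j$ in which each location monitors at most one element of $B$. We call the elements of $B$ *shared components*.

The *product* has components $B\cup A_1\cup\dots\cup A_t$. Its locations are the tuples $(x_1,\dots,x_t)$, with $x_j$ a location of $\mathcal N_j$. Such a tuple monitors

$$
\bigcup_j(U_{x_j}\cap A_j)\ \cup\ \bigcap_j(U_{x_j}\cap B).
$$

Tuples that monitor nothing may be discarded. For constant $t$, the product has polynomial size.

**Lemma 2.** *Let $W$ be a set of components of the product. If, for every $j$, at most $n$ locations of $\mathcal N_j$ suffice to monitor $W\cap(B\cup A_j)$, then $n^*(W)\le n$. If every $\mathcal N_j$ is perfect, then so is the product.*

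Conversely, a positioning $X$ of the product projects to a set $X_j$ of at most $r$ locations of $\mathcal N_j$. This set monitors the same elements of $A_j$ as $X$ does, and it monitors every shared component that $X$ monitors.

In both reductions, $\mathcal N_j$ is a disjoint union of gadgets, one for each block of layer $j$.

### C. The Chain Gadget

Take a game as in Lemma 1(a), with $k=|\Sigma|$ and $\Gamma=[m]$. Let $B=V\times\Sigma$. The gadget of a block $Q$ is a bipartite graph whose nodes are locations and whose edges are components.

Each shared component $(v,a)$ with $v\in Q$ is an edge with its own *left end* and *right end*. For each $v\in Q$, arrange its $k$ shared components from left to right in nondecreasing order of $\pi_{v,Q}(a)$. We call this sequence the *track* of $v$. Those with $\pi_{v,Q}(a)=g$ form *segment* $g$ of the track, which is nonempty.

The remaining edges are called *links*. Their weights are used only in the analysis.

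- Within a segment of a track, join the right end of each shared component to the left end of the next. These *inner links* have weight $1$.
- For every $g<m$ and all $v,v'\in Q$, join the last right end of segment $g$ of $v$ to the first left end of segment $g+1$ of $v'$. These links have weight $1/|Q|$.

The two outermost ends of a track meet no link, and every other location meets links of total weight $1$. The total link weight is $(k-1)|Q|$.

**Lemma 3.** *The chain gadget is perfect and has the following properties.*

*(i) If a labeling satisfies all pairs of $Q$, then $(k-1)|Q|$ locations monitor every component of the gadget except $(v,a_v)$, $v\in Q$.*

*(ii) Suppose that $n$ locations monitor every $(v,a)$ with $v\in Q$ and $a\notin\Lambda_v$. Then the links that they miss have total weight at least*

$$
(k-1)|Q|-n+(1-q_Q)^2|Q|.
$$

With $k-1$ sensors per track, consistent omissions therefore lose no link. Omissions with small agreement lose about one unit of link weight per track. This is essentially what cycling over a set cover loses, which is why the factor in Theorem 1 is sharp.

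### D. The Grid Gadget

For Theorem 2, the gadget must withstand the omission of a constant fraction of $B$. Take a game as in Lemma 1(b), with $\Gamma$ identified with $\Sigma$. Let $p=1/k$ for an integer $k\ge64$ to be chosen later.

Set $S=4k^2|\Sigma|$ and $\Omega=\Sigma\times[S]$. Let each map act on the first coordinate of $\Omega$. This gives a game over $\Omega$, which is $\delta$-sound if the original game is.

Let $Y\subseteq\Omega$ contain each element independently with probability $32p$. Let $\Delta$ retain each element of $Y$ independently with probability $1/32$. Thus $\Delta$ contains each element of $\Omega$ independently with probability $p$.

Call a subset of $\Omega$ *typical* if it has at most $2pS$ elements in each set $\{a\}\times[S]$. Chebyshev's inequality and a union bound give

$$
\mathbb P(\Delta\text{ is not typical})\le\frac{|\Sigma|}{pS}=\frac p4. \tag{4}
$$

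Let $M=256\,k^{|\Omega|}$, which makes all the following multiplicities integers. Each variable $v$ has a set $B_v$ of $M$ shared components, and $B$ is the disjoint union of these sets. Each shared component has a *type*, which is a subset of $\Omega$. Within $B_v$, the frequencies of the types equal the distribution of $\Delta$.

The gadget of a block $Q$ is built from the following parts.

- There is a *column* for each $b\in B_v$ with $v\in Q$. Its type is the image under $\pi_{v,Q}$ of the type of $b$.
- There are $M|Q|/256$ *rows*, whose type frequencies equal the distribution of $Y$.
- There is a component, called a *cell*, for each column and row such that the column's type is contained in the row's type.
- There are $(1-p)M|Q|$ further components, called *guards*.

A *line* is a row or a column. A location is a pair consisting of a line and a guard. It monitors the guard, the cells of the line, and the line's shared component if the line is a column.

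**Lemma 4.** *The grid gadget is perfect. For any $n$ lines, at most $\max\{n,(1-p)M|Q|\}$ locations suffice to monitor all guards and all components on those lines.*

A consistent label lets the operator replace the columns containing it by the smaller number of rows containing it. The next lemma shows that, for a small set of columns concentrated on no label, every saving costs cells. The guards prevent the operator from making all the savings in a few blocks.

**Lemma 5.** *Let $f,h:2^\Omega\to[0,1]$, $\mu=\mathbb Ef(\Delta)$, and $\nu=\mathbb Eh(Y)$. Suppose that $\mu\le2^{-10}$ and that $\mathbb E[f(\Delta)\mid\omega\in\Delta]\le2^{-6}$ for every $\omega\in\Omega$. Then*

$$
\mathbb E\big[f(\Delta)(1-h(Y))\big]\ge\frac12\Big(\mu-\frac\nu{256}\Big).
$$

## V. Conclusion

On perfect networks, strategic monitoring is solvable in polynomial time when the security levels are identical. A second level makes the optimal approximation factor for the loss exactly $\kappa$, unless P = NP. When $\kappa$ is unrestricted, the square-root guarantee of the covering program of [1] can be improved by at most a constant factor, under the same assumption.

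Two questions remain. The first is the best constant in Theorem 2. The second is whether the hardness persists on narrower classes, such as totally unimodular networks. Example 2 shows that the packing bound already fails there, but our reductions rely on the product construction, for which we have proved only perfection.

## Appendix

**Proof of Proposition 1.** For $\theta>0$, let $W_\theta=\{u:w_u\ge\theta\}$. Let $C$ be a minimum cover of $W_\theta$, let $n=|C|$, and set $\rho_x=\min\{1,r/n\}$ for $x\in C$.

If $n>r$, perfection gives a packing of size $n$ in $W_\theta$, so $L_P\ge\theta(1-r/n)$. In all cases $1-\rho_x\le L_P/\theta$. The objective in (2) is therefore at most

$$
\max\Big\{\frac{L_P\max_uw_u}{\theta},\ \max_{u:\,w_u<\theta}w_u\Big\}.
$$

Taking $\theta=\min_uw_u$ gives $\kappa L_P$, which also settles the case $L_P=0$. If $L_P>0$, taking $\theta=\sqrt{L_P}$ gives at most $\sqrt{L_P}$. The second inequality of the proposition follows from (1).

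For the algorithm, note that the fractional cover number of any $W$ lies between $m^*(W)$ and $n^*(W)$. Hence a linear program computes $n^*(W)$. A minimum cover is found by repeatedly choosing $x$ with $n^*(W\setminus U_x)=n^*(W)-1$.

There are at most $|\mathcal U|+1$ distinct sets $W_\theta$, and we keep the one with the best objective. If $n\le r$, we occupy all of $C$. Otherwise we order $C$ cyclically and occupy $r$ consecutive locations from a uniformly random start. ∎

**Proof of Theorem 1.** Scaling all vulnerabilities scales $L^*$, so we may take them to be $1$ and $1/\kappa$. Choose an integer $\ell$, and then $\delta>0$, such that

$$
\kappa\,\frac{1-2\ell\delta}{1+2\kappa/\ell}>\alpha.
$$

Take a game from Lemma 1(a) and form the product of its layers of chain gadgets. The network has polynomial size and is perfect by Lemmas 2 and 3. Give links vulnerability $1$ and shared components vulnerability $1/\kappa$. Set

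$$
r=(k-1)|V|,\qquad\epsilon=\frac1{\kappa k}.
$$

*Completeness.* Draw the random labeling of Lemma 1(a). By Lemma 3(i), $r$ locations in each layer monitor everything except the components $(v,a_v)$. By Lemma 2, a single positioning of the product does the same. Links are then always monitored, and each shared component is missed with probability at most $1/k$. Hence $L^*\le\epsilon$.

*Soundness.* Suppose that the game is $\delta$-sound, and fix a positioning $X$. Let $\beta$ be the fraction of $B$ that it misses, and $\lambda$ the fraction of the total link weight that it misses. Put $\Lambda_v=\{a:(v,a)\notin U_X\}$.

The average list size is $k\beta$, so at most a fraction $k\beta/\ell$ of the lists have more than $\ell$ elements. Emptying those lists lowers $\mathbb E_Q\,q_Q$ by at most that fraction. By (3),

$$
\mathbb E_Q\,q_Q\le\ell\delta+k\beta/\ell.
$$

Apply Lemma 3(ii) to the locations of $X_j$ in each gadget of layer $j$. Since $|X_j|\le(k-1)|V|$, the terms $(k-1)|Q|-n$ have a nonnegative sum over the layer. Summing over all blocks and dividing by $t|V|$ gives

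$$
(k-1)\lambda\ \ge\ \mathbb E_Q(1-q_Q)^2\ \ge\ 1-2\ell\delta-2k\beta/\ell.
$$

Now draw $X$ from an optimal strategy. Then $\mathbb E\lambda\le L^*$ and $\mathbb E\beta\le\kappa L^*$, so

$$
kL^*(1+2\kappa/\ell)\ge1-2\ell\delta.
$$

Since $1/k=\kappa\epsilon$, the choice of $\ell$ and $\delta$ gives $L^*>\alpha\epsilon$. ∎

**Proof of Theorem 2.** Let $\psi=\min\{\kappa\epsilon,\sqrt\epsilon\}$ and $K=\lfloor\psi/\epsilon\rfloor$. Then $20000\le K\le\kappa$, $K^2\epsilon\le1$, and $K\epsilon\ge0.99\,\psi$. Set

$$
k=\Big\lceil\frac2{K\epsilon}\Big\rceil,\qquad p=\frac1k,\qquad\ell=2^{16}k,\qquad\delta=\frac1{2^{11}\ell}.
$$

Note that $64\le2K\le k\le3/(K\epsilon)$.

Take a game from Lemma 1(b) and form the product of its layers of grid gadgets. Since $M$ and $t$ are constants, the network has polynomial size. It is perfect by Lemmas 2 and 4. Give cells and guards vulnerability $1$, and shared components vulnerability $1/K$. Set $r=(1-p/8)M|V|$.

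*Completeness.* Fix the labeling of Lemma 1(b), and draw $s$ uniformly from $[S]$. Let $D$ consist, for each $v$, of the elements of $B_v$ whose type is typical and contains $(a_v,s)$. By the definition of typical sets, each shared component lies in $D$ with probability at most $2p$. By (4), $|D\cap B_v|\ge3pM/4$ for every $s$ and $v$.

In the gadget of $Q$, select the $pM|Q|/8$ rows whose type contains $(g_Q,s)$. Select also all columns except those of the sets $D\cap B_v$ for which $(v,Q)$ is satisfied. The type of an omitted column contains $(g_Q,s)$, so each of its cells lies on a selected row.

If $\theta_Q$ is the satisfied fraction of pairs in $Q$, the number of selected lines is at most

$$
M|Q|\Big(1-\frac{3p\theta_Q}4+\frac p8\Big).
$$

This bound exceeds the number of guards. By Lemma 4, it also bounds the number of locations needed to monitor the gadget outside $D$. Its sum over a layer is at most $M|V|(1-p/4+p/8)=r$. By Lemma 2, one positioning monitors everything outside $D$. Hence $L^*\le2p/K\le\epsilon$.

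*Soundness.* Suppose that the game is $\delta$-sound, and fix a positioning $X$. For $I\subseteq\Omega$, let $F_v(I)$ be the fraction of the type-$I$ elements of $B_v$ that $X$ misses. Put $\beta_v=\mathbb EF_v(\Delta)$, and let $\beta_Q$ and $\beta$ be the averages of $\beta_v$ over $Q$ and over $V$. Define

$$
\Lambda_v=\big\{\omega\in\Omega:\ \mathbb E[F_v(\Delta)\mid\omega\in\Delta]>\beta_v+2^{-8}\big\}.
$$

The functions $\chi_\omega=(\mathbf 1_{\{\omega\in\Delta\}}-p)/\sqrt{p(1-p)}$ are orthonormal. For any function $F$,

$$
\mathbb E[F\chi_\omega]=\sqrt{\tfrac p{1-p}}\,\big(\mathbb E[F\mid\omega\in\Delta]-\mathbb EF\big). \tag{5}
$$

Bessel's inequality thus gives $|\Lambda_v|\le2^{16}/p=\ell$.

Call $Q$ *good* if $\beta_Q\le2^{-10}$ and $q_Q\le2^{-7}$. By Markov's inequality and (3), applied to the game over $\Omega$,

$$
\mathbb P_Q(Q\text{ is not good})\le2^{10}\beta+\tfrac1{16}. \tag{6}
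$$

For a block $Q$ of layer $j$, let $n_Q$ be the number of locations of $X_j$ in its gadget, and put $\eta_Q=1-n_Q/(M|Q|)$. Since $|X_j|\le r$, we have $\mathbb E_Q\,\eta_Q\ge p/8$.

Let $\gamma_Q$ be the fraction of guards of $Q$ that are missed. Each location monitors one guard, so every block satisfies

$$
\eta_Q\le p+\gamma_Q. \tag{7}
$$

Choose a random cell of $Q$ by drawing $(\Delta,Y)$ and then, independently, a uniform column of type $\Delta$ and a uniform row of type $Y$. Let $\lambda_Q$ be the probability that this cell is missed.

Let $f(I)$ be the fraction of type-$I$ columns not used by $X_j$, and $h(I)$ the fraction of type-$I$ rows used by $X_j$. Each location uses one line. With $\mu$ and $\nu$ as in Lemma 5, we therefore have

$$
\lambda_Q=\mathbb E[f(\Delta)(1-h(Y))],\qquad\eta_Q\le\mu-\nu/256.
$$

The shared component of an unused column is missed by $X$. Moreover, the maps are bijections, so every $v\in Q$ supplies equally many columns of each type. Hence

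$$
f(I)\le\frac1{|Q|}\sum_{v\in Q}F_v\big(\pi_{v,Q}^{-1}(I)\big).
$$

If $Q$ is good, it follows that $\mu\le\beta_Q\le2^{-10}$ and, for every $\omega$,

$$
\mathbb E[f(\Delta)\mid\omega\in\Delta]\le\beta_Q+2^{-8}+q_Q\le2^{-6}.
$$

Lemma 5 then gives $\eta_Q\le2\lambda_Q$. Using (7) for the other blocks, and then (6), we obtain

$$
\frac p8\le2\,\mathbb E_Q\lambda_Q+\mathbb E_Q\gamma_Q+p\Big(2^{10}\beta+\frac1{16}\Big).
$$

Now draw $X$ from an optimal strategy. The expectations of $\lambda_Q$ and $\gamma_Q$ are at most $L^*$, and that of $\beta$ is at most $KL^*$. Thus $p/16\le L^*(3+2^{10}pK)$. Since $k\le3/(K\epsilon)$ and $K\le1/(K\epsilon)$,

$$
L^*\ge\frac1{48k+2^{14}K}\ge\frac{K\epsilon}{144+2^{14}}\ge\frac{0.99\,\psi}{16528}>c\psi .
$$

This proves the theorem. ∎

**Proof of Corollary 1.** Choose rationals $\alpha<\alpha'<\kappa'<\kappa$. Apply Theorem 1 with levels $0$ and $1-1/\kappa'$ and factor $\alpha'$. The constant $\epsilon$ in its proof is rational.

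The loss of an explicitly listed strategy can be evaluated in polynomial time. An algorithm as in part 1 would distinguish the two cases, by comparing its loss with $\alpha'\epsilon$.

A system as in part 2 would certify a bound above $\epsilon$ whenever $L^*>\alpha'\epsilon$, and never when $L^*\le\epsilon$. This would give certificates for the no-instances of an NP-complete problem. ∎

**Proof of Lemma 1.** A *projection game* is a bipartite multigraph $(V_0,Z,E)$ with a map $\pi_e:\Sigma\to\Gamma$ on each edge. Labels $a_v\in\Sigma$ and $g_z\in\Gamma$ satisfy $e=(v,z)$ if $\pi_e(a_v)=g_z$. The *value* is the largest fraction of edges that a labeling satisfies. We use three published results.

- **Gap 3-coloring [15].** For some $\xi>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\xi$ of the edges monochromatic.
- **Parallel repetition [16].** For fixed alphabets and $\xi',\delta'>0$, there is an integer $N$ such that the $N$-fold parallel repetition of any game of value at most $1-\xi'$ has value at most $\delta'$.
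- **Unique games with completeness one half** (a consequence of the 2-to-2 Games Theorem [17], [18]; see also [19]). For every $\delta'>0$, there is an alphabet for which it is NP-hard to distinguish value at least $1/2-\delta'$ from value at most $\delta'$, among projection games whose maps are bijections.

*Layering.* Suppose that a projection game is left-regular: each $v\in V_0$ has exactly $d$ edges $e_1(v),\dots,e_d(v)$. Put $t=\lceil4|\Sigma|/\delta^2\rceil$ and $V=V_0\times[d]^t$.

In layer $j$, the variable $(v,i_1,\dots,i_t)$ uses the edge $e_{i_j}(v)$. It receives the map of this edge and joins the block indexed by the edge's endpoint in $Z$. The resulting layered game has polynomial size. A labeling of the projection game, copied to the variables and blocks, satisfies in every layer the same fraction as it did originally.

Conversely, fix arbitrary block labels, a vertex $v\in V_0$, and a label $a\in\Sigma$. For uniform $(i_1,\dots,i_t)$, the fraction of layers satisfied by giving label $a$ to $(v,i_1,\dots,i_t)$ is an average of $t$ independent indicators. Let $\zeta(v,a)$ be its mean. Its variance is at most $1/t$. By the Cauchy–Schwarz inequality, the expected maximum of this fraction over $a$ is at most

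$$
\max_a\zeta(v,a)+\sqrt{|\Sigma|/t}\ \le\ \max_a\zeta(v,a)+\delta/2.
$$

Give each $v\in V_0$ a maximizing label. The average of $\max_a\zeta(v,a)$ over $v$ is then the average satisfied fraction of $t$ labelings of the projection game, one for each layer. So a projection game of value at most $\delta/2$ yields a $\delta$-sound layered game.

*Part (a).* Given a graph, let $V_0$ be its edges and $Z$ its vertices, and join each edge to its two endpoints. Label edges by ordered pairs of distinct colors from $[3]$, and vertices by colors. The maps select the color of the endpoint.

If every coloring leaves at least a fraction $\xi$ of the edges monochromatic, this game has value at most $1-\xi/2$. A constant number of parallel repetitions reduces the value to at most $\delta/2$. The repeated game is left-regular and its maps are onto.

If the graph has a proper coloring, use it in every coordinate, with the colors permuted uniformly and independently across coordinates. This satisfies every edge of the game and makes each left label uniform. Layering completes the proof.

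*Part (b).* Take a unique game with $\delta'=\min\{\delta/4,1/12\}$. Replace each $v\in V_0$, of degree $d_v$, by $d_v$ copies. Give each copy $d=\lceil|E|/\delta'\rceil$ edges by running cyclically through the edges of $v$.

For any labels, the satisfied fraction at a copy differs by at most $d_v/d\le\delta'$ from that at $v$ with the same label. Hence the value changes by at most $\delta'$. The new game is left-regular, and its value is at least $1/3$ or at most $\delta/2$ in the two cases. Layering completes the proof. ∎

**Proof of Lemma 2.** Write $W_j=W\cap(B\cup A_j)$ and $W\cap B=\{b_1,\dots,b_s\}$. Distinct shared components need distinct locations in $\mathcal N_j$. We can therefore list a cover of $W_j$ as $x_{j,1},\dots,x_{j,n}$, padded with arbitrary locations, so that $x_{j,i}$ monitors $b_i$ for $i\le s$. The $n$ tuples $(x_{1,i},\dots,x_{t,i})$ monitor $W$.

A tuple monitors, within $B\cup A_j$, only components of $U_{x_j}$. So every set packing of $\mathcal N_j$ is a set packing of the product. Write $n_j^*$ and $m_j^*$ for the cover and packing numbers in $\mathcal N_j$. If all these networks are perfect, then

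$$
n^*(W)\le\max_jn_j^*(W_j)=\max_jm_j^*(W_j)\le m^*(W),
$$

and the product is perfect. ∎

**Proof of Lemma 3.** Every edge joins a left end to a right end, so the gadget is perfect by König's theorem.

(i) On the track of $v$, select the right ends of the shared components before $(v,a_v)$ and the left ends of those after it. This uses $k-1$ locations and monitors all inner links of the track. Every omitted component lies in segment $g_Q$. Hence the links between segments $g$ and $g+1$ are monitored from segment $g$ if $g<g_Q$, and from segment $g+1$ otherwise.

(ii) Let $y_g^-$ be the fraction of tracks on which the first left end of segment $g$ is selected. Let $y_g^+$ be the fraction on which its last right end is selected. Let $y_g^0|Q|$ be the number of inner links in segment $g$, over all tracks, with both ends selected. Put $\theta=1-q_Q$.

On at least $\theta|Q|$ tracks, all shared components of segment $g$ are monitored. Consider such a segment, and suppose that neither its first left end nor its last right end is selected. Then its last component has its left end selected. Take the first component with a selected left end. It has a predecessor in the segment, whose right end must be selected. The inner link between the two therefore has both ends selected. This proves

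$$
y_g^-+y_g^0+y_g^+\ge\theta. \tag{8}
$$

The monitored link weight equals $n$, minus the number of selected outermost ends, minus the weight of links with both ends selected. Between segments $g-1$ and $g$, the last weight is $|Q|\,y_{g-1}^+y_g^-$. With $y_0^+=1$, the missed weight is thus $(k-1)|Q|-n+|Q|\,\Phi$, where

$$
\Phi=\sum_{g=1}^m\big(y_{g-1}^+y_g^-+y_g^0\big)+y_m^+.
$$

Let $z_g=\min\{y_g^+,\theta\}$, so that $z_0=\theta$. By (8),

$$
y_{g-1}^+y_g^-+y_g^0\ \ge\ z_{g-1}(y_g^-+y_g^0)\ \ge\ z_{g-1}(\theta-z_g)\ \ge\ \theta(z_{g-1}-z_g).
$$

Summing over $g$ gives $\Phi\ge\theta^2-\theta z_m+y_m^+\ge\theta^2$. ∎

**Proof of Lemma 4.** Any $n$ lines and $n'$ guards can be paired into at most $\max\{n,n'\}$ locations, by padding the shorter list arbitrarily. This proves the second assertion.

For perfection, fix a set $W$ of components. Regard each cell in $W$ as an edge between its row and its column. Regard each shared component in $W$ as an edge from its column to a new leaf. The resulting graph is bipartite, so it has a matching and a vertex cover of the same size $n$. Replacing leaves by their columns gives a cover by at most $n$ lines.

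The matching is a set packing, and so is the set of the $n'$ guards in $W$. Hence $n^*(W)\le\max\{n,n'\}\le m^*(W)$. ∎

**Proof of Lemma 5.** We may assume $\mu>0$. Expand $f$ in the orthonormal basis $\chi_J=\prod_{\omega\in J}\chi_\omega$, $J\subseteq\Omega$, with $\chi_\omega$ as in (5). We first show that

$$
\sum_\omega\hat f(\{\omega\})^2\le\mu/16. \tag{9}
$$

Put $y_\omega=\mathbb E[f\mid\omega\in\Delta]/\mu$ and $R=1/(64\mu)\ge16$, so that $0\le y_\omega\le R$. Reweight the distribution of $\Delta$ by the density $f/\mu$. The new distribution includes $\omega$ with probability $py_\omega$. Its relative entropy with respect to the original distribution is at most $\ln(1/\mu)$, because $f\le1$.

Relative entropy with respect to a product distribution is at least the sum of the relative entropies of the marginals. Let $H(y)=y\ln y-y+1$. The inequality $u\ln(u/v)\ge u-v$ gives

$$
py\ln y+(1-py)\ln\frac{1-py}{1-p}\ge pH(y).
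$$

Therefore $p\sum_\omega H(y_\omega)\le\ln(1/\mu)$.

By Taylor's formula,

$$
H(y)=(y-1)^2\int_0^1\frac{1-s}{1+s(y-1)}\,ds,
$$

and the integral is nonincreasing in $y$. For $0\le y\le R$, it follows that

$$
H(y)\ge(y-1)^2\frac{H(R)}{(R-1)^2}\ge(y-1)^2\,\frac{\ln R-1}{R}.
$$

Using (5), $p\le1/64$, and $\mu\le2^{-10}$, we obtain

$$
\sum_\omega\hat f(\{\omega\})^2=\frac{p\mu^2}{1-p}\sum_\omega(y_\omega-1)^2
\le\frac{\mu}{64(1-p)}\cdot\frac{\ln(1/\mu)}{\ln(1/\mu)-\ln(64e)}\le\frac{3.92}{63}\,\mu,
$$

which proves (9).

Next, let $\chi'_J$ be the corresponding orthonormal basis for $Y$. Conditional on $Y$, the coordinates of $\Delta$ are independent. Hence $\mathbb E[\chi_J(\Delta)\mid Y]=\tau^{|J|}\chi'_J(Y)$, where

$$
\tau^2=\frac{1-32p}{32(1-p)}\le\frac1{32}.
$$

Let $\bar f(Y)=\mathbb E[f(\Delta)\mid Y]$. Parseval's identity, (9), and $\mathbb Ef^2\le\mu$ give

$$
\mathbb E\bar f^{\,2}=\sum_J\tau^{2|J|}\hat f(J)^2\le\mu^2+\frac1{32}\cdot\frac\mu{16}+\frac\mu{1024}\le\frac\mu{256}.
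$$

Finally, $\mathbb Eh^2\le\nu$, so the Cauchy–Schwarz inequality gives

$$
\mathbb E[f(\Delta)h(Y)]=\mathbb E[\bar f(Y)h(Y)]\le\sqrt{\frac{\mu\nu}{256}}\le\frac12\Big(\mu+\frac\nu{256}\Big).
$$

Subtracting this from $\mu$ proves the lemma. ∎
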